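\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\hH}{\hat{\mathsf{H}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}

\begin{document}
\title{An Elementary Proof of Performance Guarantees for\\ Neural Estimation of $\mathsf{f}$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural estimator of an $\mathsf f$-divergence maximizes an empirical variational objective over a class of neural networks. Sreekumar, Zhang and Goldfeld (2021) gave strong consistency results and non-asymptotic error bounds for such estimators of the Kullback-Leibler (KL), chi-squared and squared Hellinger divergences. The existing proofs go through sup-norm approximation of Barron functions and through chaining. We give a short, self-contained proof that needs neither. A tangent-line identity bounds the error by the fluctuation of a sample mean, a term that is linear in the network, and a quadratic remainder. Hoeffding's inequality on one grid controls the linear term, and a variance computation controls the remainder. The estimators and hypotheses are unchanged, and the conclusions become stronger. With $k$ neurons and $n$ samples, the KL error bound improves from $O(k^{-1/2}+k^{3/2}n^{-1/2})$ to $O(k^{-1}+(\log k)^{3/2}n^{-1/2})$.
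\end{abstract}

\section{Introduction}

The $\mathsf f$-divergences \citep{ali1966,csiszar1967} are a standard way to compare two probability distributions, and they serve as training criteria for generative models \citep{nowozin2016}. Each has a variational form
\begin{equation}\label{eq:var}
\sH=\sup_{g}\ \EE_P[g]-\EE_Q[\gamma\circ g],
\end{equation}
with a convex function $\gamma$ determined by the divergence. When $P$ and $Q$ are known only through samples, $\sH$ can be estimated using partitions or kernel density estimates \citep{wang2005,kandasamy2015}. One can also work directly with \eqref{eq:var}, which involves no densities \citep{nguyen2010}.

\subsection{Neural Estimation of Divergences}

Given samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$, and a class $\cG$ of neural networks (NNs), the neural estimator (NE) is
\begin{equation}\label{eq:NE}
\hH_{\cG}:=\sup_{g\in\cG}\ \frac1n\sum_{i=1}^n\big[g(X_i)-\gamma(g(Y_i))\big].
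\end{equation}
Early analyses treated consistency \citep{belghazi2018}, or the statistical error alone \citep{arora2017,zhang2018}. \citet{SZG} bounded the whole error $\EE|\hH_\cG-\sH|$ for shallow sigmoidal NNs. Their main result, Theorem~4 of that paper, concerns the KL divergence. It gives almost sure convergence when the log-likelihood ratio is continuous, and the rate $O(k^{-1/2}+k^{3/2}n^{-1/2})$ with $k$ neurons when it lies in the Barron class. Their Theorems~5 and~6 are the versions for the $\chi^2$ divergence and the squared Hellinger distance.

That analysis rests on two auxiliary theorems. One approximates Barron functions in the sup-norm, using the empirical process theory of Vapnik-Chervonenkis (VC) classes. The other applies chaining to the nonlinear objective in \eqref{eq:NE}. \citet{SG} later obtained the rate $O(k^{-1/2}+n^{-1/2})$ for suitably scaled NNs. They keep both steps and add an entropy bound for convex hulls of VC classes. More recent guarantees concern other estimators: \citet{foss2025} analyze a random feature algorithm, again through sup-norm approximation, and \citet{bach2026} studies a spectral estimator.

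\subsection{Contributions}

We prove Theorems~4--6 of \citet{SZG}, both the consistency statements and the error bounds, without either auxiliary theorem. The idea is to compare $\gamma$ with its tangent at the optimizer of \eqref{eq:var} before taking the supremum in \eqref{eq:NE}. The slope of this tangent is the likelihood ratio, and the remainder is nonnegative. This has two consequences.

First, only a \emph{linear} functional of the network has to be controlled uniformly. For the KL and $\chi^2$ divergences this reduces the problem to a single neuron, and the growth of $\gamma$ on the range of the class plays no role. Second, the remainder has to be bounded for just one network, and it is \emph{quadratic} in the approximation error. Mean-square approximation is therefore enough, and it contributes $k^{-1}$ instead of $k^{-1/2}$.

Beyond basic probability and calculus, the proof uses only Hoeffding's inequality and the Weierstrass approximation theorem. The two approximation facts that we need are classical, and we prove them in full. The auxiliary theorems of \citet{SZG} are bypassed, and we do not reprove them.

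\subsection{Notation}

Throughout, $\X=[0,1]^d$, logarithms are natural, and $a\wedge b$ and $a\vee b$ are the minimum and maximum. We write $\norm{\cdot}_\infty$ for the sup-norm of a function on $\X$ or of a vector, and $\ind\{\cdot\}$ for an indicator. The sequences $(X_i)$ and $(Y_i)$ are independent of each other and i.i.d.\ with laws $P$ and $Q$ on $\X$. The empirical measures of their first $n$ terms are $P_n$ and $Q_n$. Constants such as $C_d$ and $C_{d,M}$ depend only on their subscripts and may change from line to line.

\section{Background and Preliminaries}

\paragraph{Divergences}
Let $P\ll Q$, and let $r:\X\to[0,\infty)$ be a version of $\mathrm dP/\mathrm dQ$. Each of the three divergences equals $\sH=\EE_Q[h]$, and \eqref{eq:var} has an optimizer $f$, as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc}
 & \gamma(u) & f & h\\ \hline
\text{KL} & e^u-1 & \log r & r\log r-r+1\\
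\chi^2 & u+u^2/4 & 2(r-1) & (r-1)^2\\
\text{squared Hellinger} & u/(1-u),\ \ u<1 & 1-r^{-1/2} & (\sqrt r-1)^2
\end{array}
\]
In each row $\gamma$ is smooth and convex, and substitution gives
\begin{equation}\label{eq:dual}
\gamma'(f)=r,\qquad h=rf-\gamma(f).
\end{equation}
We assume from now on that $f$ is continuous on $\X$, which follows from the hypotheses of each result of \citet{SZG} considered here. Then $r$ and $h$ are continuous by \eqref{eq:dual}, and hence bounded. In the Hellinger case $f<1$ everywhere, so $\max_\X f<1$. We set $R:=1+\norm{r}_\infty$.

\paragraph{Target functions}
The error bounds assume the spectral condition of \citet{barron1993}.

\begin{definition}[Barron coefficient]\label{def:barron}
Let $\rho(\omega):=\max_{x\in\X}|\omega\cdot x|$. For $f:\X\to\RR$, the coefficient $c_B^\star(f)$ is the infimum of all $c$ for which there is a complex Borel measure $\tilde F$ on $\RR^d$, with variation measure $F$, such that
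\[
f(x)=\int e^{i\omega\cdot x}\,\tilde F(\mathrm d\omega)\quad(x\in\X),\qquad \int\rho\,\mathrm dF\le c,\qquad |f(0)|\le c .
\]
\end{definition}

\paragraph{Concentration}
We use the following form of Hoeffding's inequality.

\begin{theorem}[\citealp{hoeffding1963}]\label{thm:hoeffding}
If $W_1,\dots,W_n$ are independent and centered, with $|W_i|\le L$, then $\PP\big(|n^{-1}\sum_iW_i|>s\big)\le 2e^{-ns^2/(2L^2)}$ for all $s\geq 0$.
\end{theorem}

\section{Neural Estimation of Divergences}

We first decompose the error of the NE. We then bound its approximation and estimation terms, and finally combine the bounds for each divergence. The Appendix contains all the proofs.

\subsection{The Estimator and Its Error}

Let $\phi(z)=1/(1+e^{-z})$. For $\mathbf a=(a_1,a_2,a_3)$ and $t>0$, the NN classes of \citet{SZG} are
\begin{align*}
\cG_k(\mathbf a)&:=\Big\{x\mapsto b_0+\sum_{i=1}^k\beta_i\phi(w_i\cdot x+b_i):\ \norm{w_i}_\infty\vee|b_i|\le a_1,\ |\beta_i|\le a_2,\ |b_0|\le a_3\Big\},\\
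\tilde\cG_k(\mathbf a,t)&:=\big\{g\wedge(1-t):\ g\in\cG_k(\mathbf a)\big\}.
\end{align*}
The truncated class is used for the Hellinger distance, whose $\gamma$ has a pole at $1$. Consistency is studied for $\mathbf a=\mathbf 1:=(1,1,1)$. Rates are studied for $\mathbf a=(\sqrt k\log k,\,2m/k,\,m)$, in which case we denote the classes by $\cG_k^*(m)$ and $\tilde\cG_k^*(m,t)$. All suprema over these classes are measurable, by continuity in the parameters.

Define
\begin{equation}\label{eq:defs}
Z_n(g):=\EE_{P_n}[g]-\EE_{Q_n}[rg],\qquad S_n(\cG):=\sup_{g\in\cG}|Z_n(g)|,\qquad \Delta_g:=\gamma(g)-\gamma(f)-\gamma'(f)(g-f).
\end{equation}
The functional $Z_n$ is linear, and it is centered because $\EE_P[g]=\EE_Q[rg]$. The function $\Delta_g$ is nonnegative because $\gamma$ is convex.

\begin{lemma}[Error decomposition]\label{lem:decomp}
Let $\cG$ be one of the classes above, truncated in the Hellinger case. For every $g\in\cG$ and every realization of the samples,
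\begin{equation}\label{eq:decomp}
\big|\hH_\cG-\sH\big|\le\big|\EE_{Q_n}[h]-\EE_Q[h]\big|+S_n(\cG)+\EE_{Q_n}[\Delta_g].
\end{equation}
\end{lemma}

\begin{remark}[Relation to earlier work]
The convex analysis behind Lemma~\ref{lem:decomp} is known. The tangent inequality underlies \eqref{eq:var} itself \citep{nguyen2010}. The gap in \eqref{eq:var} is a Bregman divergence \citep{sugiyama2012}, and \citet{mroueh2017} use a quadratic gap for a $\chi^2$-type distance. The upper bound on $\hH_\cG$ is a form of weak duality: a restricted divergence is at most an $\mathsf f$-divergence plus an integral probability metric, taken through any intermediate measure \citep{ruderman2012,liu2018,birrell2022}. Our step is to apply this to the empirical measures, with the unnormalized intermediate measure $r\,\mathrm dQ_n$, and to base the whole error analysis on it.
\end{remark}

\subsection{Function Approximation}

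The last term of \eqref{eq:decomp} requires one good network. For the error bounds, it is supplied by the next lemma.

\begin{lemma}[Mean-square approximation]\label{lem:approx}
Let $M>0$, $c_B^\star(f)\le M$ and $k\ge3$. Then some $g\in\cG_k^*(M)$ satisfies $\EE_Q[(g-f)^2]\le 25M^2/k$.
\end{lemma}

For consistency, a qualitative statement is enough.

\begin{lemma}[Density]\label{lem:dense}
Every continuous function on $\X$ is a uniform limit of members of $\bigcup_k\cG_k(\mathbf 1)$.
\end{lemma}

\begin{remark}[Sources]
Up to constants, Lemma~\ref{lem:approx} is due to \citet{barron1993}. We prove it by Maurey's sampling argument \citep{pisier1981}, applied to an integral representation of the kind used by \citet{barron1992} and \citet{klusowski2018}. Density with bounded weights is due to \citet{stinchcombe1990}, and our proof of Lemma~\ref{lem:dense} is the differentiation argument of \citet{leshno1993}.
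\end{remark}

\subsection{Estimation of the Linear Term}

The middle term of \eqref{eq:decomp} is bounded by rounding the parameters and taking a union bound.

\begin{lemma}[Linear term]\label{lem:linear}
Let $k\ge3$, $0<t\le1$, and $\mathbf a\in(0,\infty)^3$ with $a_1\le k$. Put $V:=ka_2+a_3$. Let $p=1$ if $\cG=\cG_k(\mathbf a)$, and $p=k$ if $\cG=\tilde\cG_k(\mathbf a,t)$. Then, for all $u\ge0$,
\begin{equation}\label{eq:tail}
\PP\bigg(S_n(\cG)>C_dRV\Big(\frac1{k^2}+\frac{\sqrt{p\log k}+u}{\sqrt n}\Big)\bigg)\le e^{-u^2},
\end{equation}
and consequently
\begin{equation}\label{eq:mean}
\EE[S_n(\cG)]\le C_dRV\Big(\frac1{k^2}+\sqrt{\frac{p\log k}{n}}\Big).
\end{equation}
\end{lemma}

The value $p=1$ comes from the standard fact that a linear functional on a convex hull is controlled by its values on the generators (see, e.g., \citealp{bartlett2002}).

\subsection{Guarantees for the Three Divergences}

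\subsubsection*{KL and $\chi^2$ divergences}
One statement covers both cases.

\begin{theorem}[KL and $\chi^2$ neural estimation]\label{thm:main}
Let $\sH$ be the KL or the $\chi^2$ divergence, with optimizer $f$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is continuous, $k_n\to\infty$ and $k_n^2\log n=o(n)$, then $\hH_{\cG_{k_n}(\mathbf 1)}\to\sH$ almost surely.
\item Suppose that $c_B^\star(f)\vee\norm{f}_\infty\le M$, where $M>0$. Let $m=\frac12\log k$ or $m=M$. Then, for all $k,n\ge1$,
\begin{equation}\label{eq:main}
\EE\big|\hH_{\cG_k^*(m)}-\sH\big|\le C_{d,M}\Big(\frac1k+m\sqrt{\frac{\log k}{n}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[The original KL and $\chi^2$ statements]
Theorem~\ref{thm:main} contains Theorems~4 and~5 of \citet{SZG}, which have the same estimators and the same assumptions on $f$. For consistency they require, for some $\alpha>0$, that $k_n\le(\frac12-\alpha)\log n$ for KL and $k_n=O(n^{(1-\alpha)/5})$ for $\chi^2$. Either condition gives $k_n^2\log n=o(n)$. For $m=\frac12\log k$, and under growth restrictions on $k$, their bounds are
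\[
O\big(k^{-1/2}+k^{3/2}n^{-1/2}\big)\ \text{ for KL},\qquad O\big(k^{-1/2}+\sqrt k\,(\log k)^2\,n^{-1/2}\big)\ \text{ for }\chi^2 .
\]
For $m=M$ they state $O(k^{-1/2}+\sqrt{k/n})$ in both cases. All of these follow from \eqref{eq:main}, term by term.
\end{remark}

\begin{remark}[Effective sample complexity]\label{rem:vc}
With $k=\lceil\sqrt n\rceil$, the bound \eqref{eq:main} is $n^{-1/2}$ up to logarithmic factors, even when $M$ is unknown. If one is willing to quote the VC bound for half-spaces, the factor $\sqrt{\log k}$ can be deleted from \eqref{eq:main}; see Appendix~\ref{app:vc}. For $m=M$ this gives $O(k^{-1}+n^{-1/2})$, to be compared with $O(k^{-1/2}+n^{-1/2})$ in \citet{SG}. Nothing else in this paper depends on that refinement.
\end{remark}

\subsubsection*{Squared Hellinger distance}
The same argument applies to the truncated classes, now with $p=k$ in Lemma~\ref{lem:linear}.

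\begin{theorem}[Hellinger neural estimation]\label{thm:hel}
Let $\sH$ be the squared Hellinger distance, with optimizer $f$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is continuous, $k_n\to\infty$, $0<t_n\to0$ and $k_n^3\log n=o(n)$, then $\hH_{\tilde\cG_{k_n}(\mathbf 1,t_n)}\to\sH$ almost surely.
\item Suppose that $c_B^\star(f)\vee\norm{f}_\infty\vee\norm{(1-f)^{-1}}_\infty\le M$. Let $t=1/\log k$, and let $m=\frac12\log k$ or $m=M$. Then, for all $k\ge2$ and $n\ge1$,
\begin{equation}\label{eq:hel}
\EE\big|\hH_{\tilde\cG_k^*(m,t)}-\sH\big|\le C_{d,M}\Big(\frac{\log k}{k}+m\sqrt{\frac{k\log k}{n}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[The original Hellinger statement]
Theorem~\ref{thm:hel} contains Theorem~6 of \citet{SZG}. The consistency condition there is $k_n^{3/2}t_n^{-2}=O(n^{(1-\alpha)/2})$, which forces $k_n^3=O(n^{1-\alpha})$. The error bound there is $O(k^{-1/2}\log k+\sqrt k\,(\log k)^3n^{-1/2})$ for $m=\frac12\log k$, with $(\log k)^2$ replacing $(\log k)^3$ for $m=M$. Both follow from \eqref{eq:hel}.
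\end{remark}

\section{Concluding Remarks}

Linearizing $\gamma$ at the optimizer reduces the analysis of these NEs to a union bound and a variance computation. It also shows that the polynomial growth in $k$ of the original KL and $\chi^2$ estimation terms is not a property of the estimators. The argument relies on a bounded likelihood ratio, which the original hypotheses guarantee. Unbounded ratios would need an additional step. As in \citet{SZG}, the supremum in \eqref{eq:NE} is assumed to be computed exactly, so the error made by a training algorithm is not covered.

\appendix

\subsection{Proof of Lemma \ref{lem:decomp}}

By \eqref{eq:dual} and \eqref{eq:defs}, $\gamma(g)=rg-h+\Delta_g$. The objective in \eqref{eq:NE} is therefore
\[
\EE_{P_n}[g]-\EE_{Q_n}[\gamma(g)]=\EE_{Q_n}[h]+Z_n(g)-\EE_{Q_n}[\Delta_g].
\]
To bound its supremum from above, drop the last term, using $\Delta_g\ge0$. To bound it from below, evaluate at the given $g$. This yields
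\[
-S_n(\cG)-\EE_{Q_n}[\Delta_g]\ \le\ \hH_\cG-\EE_{Q_n}[h]\ \le\ S_n(\cG),
\]
and \eqref{eq:decomp} follows because $\sH=\EE_Q[h]$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Fix $c>M$, and take $\tilde F(\mathrm d\omega)=e^{i\zeta(\omega)}F(\mathrm d\omega)$ as in Definition~\ref{def:barron}, with $B:=\int\rho\,\mathrm dF\le c$. Note that $|f(0)|\le M$, and that $\rho(\omega)\ge\norm{\omega}_\infty$ because $\X$ contains the coordinate vectors. Since $f$ is real,
\[
f(x)-f(0)=\int_{\omega\ne0}\big[\cos(\omega\cdot x+\zeta)-\cos\zeta\big]\,F(\mathrm d\omega).
\]
If $B=0$, then $f$ is constant and we take $g=f$. Assume that $B>0$. For $\omega\neq0$ and $x\in\X$ we have $\omega\cdot x/\rho\in[-1,1]$, so the fundamental theorem of calculus gives
\[
\cos(\omega\cdot x+\zeta)-\cos\zeta=-\rho\sum_{\sigma=\pm1}\int_0^1\sigma\sin(\sigma\rho s+\zeta)\,\ind\{\sigma\,\omega\cdot x/\rho>s\}\,\mathrm ds .
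\]
Draw independently $\omega$ from the probability measure $\rho\,\mathrm dF/B$, a uniform sign $\sigma$, and $T$ uniform on $[0,1]$. Put $U:=\sigma\omega/\rho$ and $\beta:=-2B\sigma\sin(\sigma\rho T+\zeta)$. The two displays say that
\[
f(x)=f(0)+\EE\big[\beta\,\ind\{U\cdot x>T\}\big],\qquad |\beta|\le2c,\quad\norm{U}_\infty\le1 .
\]

With $k$ independent copies of $(\beta,U,T)$, form the random network
\[
G(x):=f(0)+\frac1k\sum_{i=1}^k\beta_i\,\phi\big(\sqrt k\,(U_i\cdot x-T_i)\big).
\]
It belongs to $\cG_k^*(c)$, since $\log k\ge1$. For each $x$, the variance of $G(x)$ is at most $4c^2/k$. For the bias, note that $|\phi(z)-\ind\{z>0\}|\le e^{-|z|}$ and that $T$ is uniform given $U$. Hence
\[
\abs{\EE[G(x)]-f(x)}\le2c\,\EE\big[e^{-\sqrt k\,|U\cdot x-T|}\big]\le2c\int_\RR e^{-\sqrt k\,|s|}\,\mathrm ds=\frac{4c}{\sqrt k}.
\]
Thus $\EE[(G(x)-f(x))^2]\le20c^2/k$ for every $x\in\X$. Integrating against $Q$ shows that some realization $g_c$ of $G$ has $\norm{g_c-f}_{L^2(Q)}\le c\sqrt{20/k}$.

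Finally, $g:=(M/c)g_c$ belongs to $\cG_k^*(M)$, and $\norm{g-g_c}_\infty\le3(c-M)$ because $\norm{g_c}_\infty\le 3c$. For $c$ close enough to $M$ we obtain $\norm{g-f}_{L^2(Q)}\le5M/\sqrt k$. \qed

\subsection{Proof of Lemma \ref{lem:dense}}

Let $\cV$ be the uniform closure of $\bigcup_k\cG_k(\mathbf 1)$. It is a linear space, because a large outer coefficient can be split among copies of one neuron, and constants are multiples of the neuron $\phi(0)$. Fix $|b|<1$. Difference quotients in $w$ of a smooth function of $(w,x)$ converge uniformly in $x\in\X$. By induction, every $w$-derivative of $\phi(w\cdot x+b)$ at a point $w\in(-1,1)^d$ therefore lies in $\cV$. At $w=0$ these derivatives are
\[
\phi^{(\nu_1+\dots+\nu_d)}(b)\,x_1^{\nu_1}\cdots x_d^{\nu_d},\qquad \nu_1,\dots,\nu_d\ge0 .
\]
Since $\phi$ is real analytic and is not a polynomial, none of its derivatives vanishes identically on $(-1,1)$. So $\cV$ contains every monomial, and the Weierstrass theorem completes the proof. \qed

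\subsection{Proof of Lemma \ref{lem:linear}}

Let $\cF$ be a class of functions bounded in absolute value by $K$. Suppose that it has a subset of at most $N$ functions that approximates each member within $K\epsilon$ in the sup-norm. For $g\in\cF$, the variable $Z_n(g)$ is the mean of the i.i.d.\ centered variables $g(X_i)-r(Y_i)g(Y_i)$, which are bounded by $RK$. Also, $|Z_n(g_1)-Z_n(g_2)|\le R\norm{g_1-g_2}_\infty$. By Theorem~\ref{thm:hoeffding} and a union bound, with probability at least $1-e^{-u^2}$,
\begin{equation}\label{eq:grid}
S_n(\cF)\le RK\bigg(\epsilon+\sqrt{\frac{2(\log(2N)+u^2)}{n}}\bigg).
\end{equation}

\emph{The class $\cG_k(\mathbf a)$.} Let $\Phi$ consist of the constant $1$ and the neurons $\phi(w\cdot x+b)$ with $\norm w_\infty\vee|b|\le a_1$. By linearity of $Z_n$,
\begin{equation}\label{eq:neuron}
S_n(\cG_k(\mathbf a))\le V\,S_n(\Phi).
\end{equation}
Round $b$ and the coordinates of $w$ toward zero to multiples of $k^{-2}$. Since $\phi$ is $1$-Lipschitz and $a_1\le k$, the bound \eqref{eq:grid} applies to $\Phi$ with
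\[
K=1,\qquad\epsilon=(d+1)k^{-2},\qquad N=1+(2k^3+1)^{d+1}.
\]

\emph{The class $\tilde\cG_k(\mathbf a,t)$.} Round all $k$ neurons in the same way. Also round each $\beta_i$ toward zero to a multiple of $a_2k^{-2}$, and $b_0$ to a multiple of $a_3k^{-2}$. The network changes by at most $(d+2)Vk^{-2}$. Truncation at $1-t\ge0$ increases neither distances nor absolute values. So \eqref{eq:grid} applies to $\tilde\cG_k(\mathbf a,t)$ with
\[
K=V,\qquad\epsilon=(d+2)k^{-2},\qquad N=(2k^3+1)^{(d+2)k+1}.
\]

In both cases $\log(2N)\le C_d\,p\log k$, which proves \eqref{eq:tail}. Integrating the tail bound gives \eqref{eq:mean}, since $\int_0^\infty e^{-u^2}\mathrm du<1\le\sqrt{p\log k}$. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:hel}}

In each part, let $\cG$ be the class in the statement. Let $p=1$ for Theorem~\ref{thm:main} and $p=k$ for Theorem~\ref{thm:hel}.

\emph{Part (i).} Write $k=k_n$, so that the growth assumption reads $pk^2\log n=o(n)$. The first term of \eqref{eq:decomp} tends to zero almost surely by the strong law of large numbers.

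For the second term, apply \eqref{eq:tail} with $V=k+1$ and $u=\sqrt{2\log n}$. The failure probabilities $n^{-2}$ are summable, and $3\le k\le n$ for large $n$. By the Borel-Cantelli lemma, almost surely, for all large $n$,
\[
S_n(\cG)\le C_dR\Big(\frac1k+\sqrt{\frac{pk^2\log n}{n}}\Big)\longrightarrow0 .
\]

For the third term, fix $\delta>0$. The function $\gamma$ is uniformly continuous on a neighborhood of the compact set $f(\X)$, and $\gamma'(f)=r$ is bounded. Lemma~\ref{lem:dense} therefore gives a network $g\in\bigcup_j\cG_j(\mathbf 1)$ with $\norm{\Delta_g}_\infty\le\delta$, and with $\max_\X g<1$ in the Hellinger case. This $g$ belongs to $\cG$ for all large $n$, since $k_n\to\infty$ and, in the Hellinger case, $t_n\to0$. Hence $\limsup_n|\hH_\cG-\sH|\le\delta$ almost surely. Let $\delta\to0$ along a sequence.

\emph{Part (ii).} By \eqref{eq:dual} and the hypotheses, $R\vee\norm h_\infty\le C_M$. For the finitely many $k<3\vee e^{2M}$, both $|\hH_\cG|$ and $\sH$ are at most $C_M$, so the claim holds with a large enough constant. Assume that $k\ge3\vee e^{2M}$. Then $m\ge M$ and $t=1/\log k\le1\wedge M^{-1}$.

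Take expectations in \eqref{eq:decomp}. The first term contributes at most the standard deviation of $\EE_{Q_n}[h]$, which is at most $\norm h_\infty/\sqrt n$. For the second, use \eqref{eq:mean} with $a_1=\sqrt k\log k\le k$ and $V=3m$. Since $M\le m\le C_Mk$, we obtain for every fixed $g\in\cG$
\begin{equation}\label{eq:oracle}
\EE\big|\hH_\cG-\sH\big|\le C_{d,M}\Big(\frac1k+m\sqrt{\frac{p\log k}{n}}\Big)+\EE_Q[\Delta_g].
\end{equation}
Let $g_0\in\cG_k^*(M)\subseteq\cG_k^*(m)$ be the network of Lemma~\ref{lem:approx}.

For the KL and $\chi^2$ divergences, take $g=g_0$. Both $f$ and $g$ have values in $[-3M,3M]$, where $\gamma''\le e^{3M}$. Taylor's theorem gives $\Delta_g\le\frac12e^{3M}(g-f)^2$. So $\EE_Q[\Delta_g]\le C_M/k$, and \eqref{eq:oracle} gives \eqref{eq:main}.

For the Hellinger distance, take $g=g_0\wedge(1-t)$. Since $f\le1-M^{-1}\le1-t$, we have $|g-f|\le|g_0-f|$. Direct computation gives
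\[
\Delta_g=\frac{(g-f)^2}{(1-f)^2(1-g)}\le\frac{M^2}{t}\,(g_0-f)^2 .
\]
So $\EE_Q[\Delta_g]\le25M^4(\log k)/k$, and \eqref{eq:oracle} gives \eqref{eq:hel}. \qed

\subsection{Proof of the Refinement in Remark \ref{rem:vc}}\label{app:vc}

Here only, we quote the following bound \citep[Theorem~8.3.23]{vershynin2018}. If a class of sets has VC dimension at most $v$, where $v\geq1$, and $\mu_n$ is the empirical measure of $n$ i.i.d.\ samples from $\mu$, then $\EE\sup_A|\mu_n(A)-\mu(A)|\le C\sqrt{v/n}$ with a universal constant $C$.

Each $\psi\in\Phi$ equals $\int_0^1\ind\{\psi>s\}\,\mathrm ds$. Hence $S_n(\Phi)\le\sup_A|Z_n(\ind_A)|$, where $A$ ranges over the sets $\{x:w\cdot x+b>0\}$ with $(w,b)\in\RR^{d+1}$. Moreover,
\[
Z_n(\ind_A)=(P_n-P)(A)-\int_0^{R-1}(Q_n-Q)\big(A\cap\{r>s\}\big)\,\mathrm ds .
\]
The sets $A$ form a class of VC dimension at most $d+1$, and so do the sets $A\cap\{r>s\}$ for each fixed $s$. With \eqref{eq:neuron}, this gives $\EE[S_n(\cG_k(\mathbf a))]\le CRV\sqrt{(d+1)/n}$. Using this in place of \eqref{eq:mean} in the proof of Theorem~\ref{thm:main}(ii) yields the bound $C_{d,M}(k^{-1}+m\,n^{-1/2})$. \qed

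\end{document}
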